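# Trading Copies for Rounds of Feed-Forward in the Verification of Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum state can be checked against a classical description by coupling its qubits to one control qubit, measuring them, and using the outcomes to choose a last measurement of the control. This method, due to Bennink, is efficient when the target is anticoncentrated. Here I determine what further rounds of feed-forward can do for other targets. I consider circuits that measure the $n$ qubits in $R\le n$ adaptively chosen groups. Each qubit is measured once, by an arbitrary single-qubit measurement that may be coherently controlled by a small register. With one control qubit and unrestricted classical computation, the worst-case number of copies needed to verify a pure target at constant precision is $2^{\Theta(n/R)}$, up to a factor polynomial in $n$. Thus $\Theta(n/\log n)$ rounds are necessary and sufficient for such circuits to verify every pure state from polynomially many copies. The lower bound also covers adaptive single-qubit measurements without a control. There it shows that the $n$ rounds used by Gupta, He and O'Donnell cannot be reduced by more than a logarithmic factor at polynomial copy cost.

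## I. Introduction

A processor meant to prepare a many-qubit state $\tau$ will in practice prepare some other state $\mu$, and one would like to measure the fidelity $F=\langle\tau|\mu|\tau\rangle$ with a circuit much simpler than the one being tested. Classical computation can do much of the work if its results are fed forward into the experiment. But the unmeasured qubits must stay coherent while each computation finishes. The number of such pauses is therefore a resource, just as the number of copies is.

Bennink's EVAQS algorithm [1] pauses once. In its basic form a control qubit is coupled to the test register, the register is measured, and two computed amplitudes of $\tau$ determine how the control is read out. The cost is governed by $dp_{\rm coll}$, where $d=2^n$ and $p_{\rm coll}$ is the collision probability of $\tau$ in the measured basis. Concentrated targets call for a better basis or for an auxiliary state that importance samples $\tau$. States that are neither sparse nor anticoncentrated are left as a difficulty in [1]. Park et al. [2] give a related circuit with one control qubit, whose cost also depends on the moduli of the target's amplitudes.

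Without a control qubit, nonadaptive single-qubit measurements certify almost all targets [3], even from a constant number of copies [4–6]. Reaching every target takes adaptivity [7, 8]. Gupta, He and O'Donnell [7] certify any pure state with $O(n/\epsilon)$ copies and $n$ rounds. They prove an exponential lower bound when all but a small fraction of the qubits are measured in one round, and they ask whether their $n$ rounds can be reduced. Adaptive measurements restricted to the Pauli axes are treated in [9]. I know of no lower bound covering many rounds of measurements in arbitrary bases.

In this paper I ask how the cost of an EVAQS-type circuit falls when it may pause $R$ times, choosing its bases and its importance sampler as it goes. The answer is $2^{\Theta(n/R)}$ in the worst case, up to a polynomial factor. The upper bound builds the auxiliary state of [1] one group of qubits at a time. The main result is the lower bound, which holds even if the verifier knows the target completely and chooses the groups adaptively. Its mechanism is simple. Qubits measured in the same round can be imitated only by independent random variables. I construct states with weak all-to-all correlations, as in a mean-field spin glass [10], and show that no order of measurement and no choice of bases avoids these correlations.

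Two ingredients come from elsewhere. The entropy estimate in the upper bound is the correlation-rounding argument [11], in the form used for parallel sampling [12–14]. The passage from a mixed state to a pure one follows the Scrooge construction [15] and the net argument of [16]. The lower bound of [12] for parallel sampling concerns an algorithm that has only query access to the distribution, so it does not apply here.

The results have limits. The lower bound assumes that each qubit is measured once and that the ancillas act only as controls until the end. It does not cover repeated weak measurements, independently prepared entangled auxiliary states, or the entangling circuits of shadow tomography [17, 18]. The hard states are not explicit, and the constants are far from optimal. The upper bound makes no claim about classical running time.

## II. Results

### A. Circuits with Several Rounds

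An *$R$-round circuit of width $m$* acts on one copy of $\mu$ and a control register of at most $m$ qubits, initially in a state $\sum_k\gamma_k|k\rangle$. In each round the verifier looks at all earlier outcomes and selects a set of unmeasured qubits. For each selected qubit $i$ it chooses vectors $\phi^k_{i,o}\in\mathbb C^2$, with $o$ in a finite set, such that

$$\sum_o|\phi^k_{i,o}\rangle\langle\phi^k_{i,o}|=1\quad\text{for every }k .$$

Outcome $o$ removes the qubit and applies $\sum_k|k\rangle\langle k|\otimes\langle\phi^k_{i,o}|$. After round $R$ at most $m$ test qubits remain. These and the control are then measured jointly, in any way. All choices may depend on $\tau$, on random bits, and on the results from earlier copies.

Basic EVAQS has $R=m=1$, in any product basis. So does its general version when the auxiliary state is a product state. Width zero means ordinary adaptive single-qubit measurements.

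The circuit that achieves the upper bound is specified by a *depth-$R$ sampler*. This is an ordered partition $B_1,\dots,B_R$ of the qubits together with a strictly positive distribution

$$a(x)=\prod_{t=1}^R\prod_{i\in B_t}a_i(x_i\mid x_{<t}),$$

where $x_{<t}$ denotes the bits in $B_1\cup\dots\cup B_{t-1}$. The steps are:

1. Draw a sampler $a$ from the distribution described in Section III A. Prepare one control qubit in $(|0\rangle+|1\rangle)/\sqrt2$.
2. In round $t$, prepare a fresh qubit for each $i\in B_t$. Its state is $\sum_b\sqrt{a_i(b|y_{<t})}\,|b\rangle$ if the control is 0 and $\sum_b\sqrt{a_i(b|x_{<t})}\,|b\rangle$ if the control is 1.
3. If the control is 1, swap each fresh qubit with its test qubit. Measure both in the computational basis, obtaining $x_i$ in the test position and $y_i$ in the other.
4. After $R$ rounds of steps 2 and 3, measure the control in a basis determined by $x$ and $y$.

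### B. Performance

#### 1. Cost Achieved with One Control Qubit

**Theorem 1.** *Let $1\le R\le n$ and $\Lambda=3\cdot2^{12\lceil n/R\rceil}$. For every pure $n$-qubit target $\tau$, the distribution in step 1 can be chosen so that step 4 gives either of the following, for every pure or mixed $\mu$:*

*(a) an unbiased estimate of $F$ with variance at most $4\Lambda$;*

*(b) a test that always accepts $\tau$ and rejects $\mu$ with probability at least $(1-F)/4\Lambda$.*

Estimating $F$ to precision $\epsilon$ thus takes $O(\Lambda/\epsilon^2)$ copies, and detecting infidelity $\epsilon$ takes $O(\Lambda/\epsilon)$.

#### 2. Cost Required of Any Circuit

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $n\ge2$ and $R\ge1$ there are orthogonal pure $n$-qubit states $\tau_+,\tau_-$ such that any procedure that uses $R$-round circuits of width $m$, and identifies either state with probability at least $2/3$, needs*

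$$N\ge\frac{e^{cn/R}}{Cn\,4^m}\tag{1}$$

*copies.*

With target $\tau_+$, this is the cost of telling $F=1$ from $F=0$. It therefore bounds both certification and estimation. For width $1\le m=O(\log n)$, the two theorems show that polynomially many copies suffice for every target exactly when $R=\Omega(n/\log n)$. At width zero that many rounds are necessary. The case $R=1$ recovers the exponential bound of [7], with other constants.

The proof also bears directly on the figure of merit in [1]. It gives a state with $dp_{\rm coll}\ge e^{2cn/R}/(Cn)^2$ in every product basis that can be chosen in $R$ rounds. The same lower bound holds for $1+\chi^2$ relative to every sampler whose outcomes are independent within each round.

## III. Methods

### A. Proof of Correctness

#### 1. Choice of the Sampler

Write $p(x)=|\tau_x|^2$ and $G_a=\{x:p(x)\le\Lambda a(x)\}$. I claim there is a distribution over depth-$R$ samplers for which

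$$\pi_{xy}\equiv\Pr_a[x,y\in G_a]\ge\tfrac12\quad\text{for all }x,y.\tag{2}$$

Let $X$ have any strictly positive distribution $q$ on $\{0,1\}^n$, and put $\ell=\lceil n/R\rceil$. Order the bits uniformly at random and cut the order into consecutive groups of length $\ell$. The last groups may be shorter or empty. Let $a_i$ be the marginal of $X_i$ conditional on the earlier groups.

Let $h_j$ be the entropy, in bits, of the $j$th bit given its predecessors, averaged over orders. By symmetry, and because conditioning reduces entropy, $1\ge h_1\ge\dots\ge h_n\ge0$. If group $t$ starts at position $s_t$, the average relative entropy is

$$\mathbb E\,D(q\|a)=\sum_t\sum_{j\in\text{group }t}(h_{s_t}-h_j)\le(\ell-1)(h_1-h_n)\le\ell-1 .$$

Fix an order that achieves this bound. Since $\log_2u\le u(\log_2e)/e$, the negative part of $\log_2(q/a)$ has $q$-mean less than 1. The positive part therefore has mean at most $\ell$, and Markov's inequality gives

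$$q\{x:q(x)>2^{12\ell}a(x)\}\le\tfrac1{12}.$$

Now take any distribution on pairs $(x,y)$, and let $\nu$ be the average of its two marginals. Apply the above to the equal mixture $q$ of $p$, $\nu$ and the uniform distribution. Since $p\le3q$, the complement of $G_a$ has $q$-mass at most $1/12$, and hence $\nu$-mass at most $1/4$. So both members of the pair lie in $G_a$ with probability at least $1/2$. There are finitely many possible sets $G_a$, and the minimax theorem gives (2).

#### 2. Estimation and Testing

In step 3, qubit $i$ is measured with vectors $\phi^0=\sqrt{a_i(y_i|y_{<t})}\,|x_i\rangle$ and $\phi^1=\sqrt{a_i(x_i|x_{<t})}\,|y_i\rangle$. The circuit is thus an $R$-round circuit of width 1. The full record $(x,y)$ maps the test register to the control by

$$K_{xy}=\tfrac1{\sqrt2}\left(\sqrt{a(y)}\,|0\rangle\langle x|+\sqrt{a(x)}\,|1\rangle\langle y|\right).$$

This is the map of [1] with auxiliary amplitudes $\sqrt{a(x)}$.

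For (a), output 0 unless $x,y\in G_a$. In that case measure $z|0\rangle\langle1|+z^*|1\rangle\langle0|$, where

$$z=\frac{\tau_x\tau_y^*}{\pi_{xy}\sqrt{a(x)a(y)}} .$$

The record contributes $\operatorname{Re}(\tau_y^*\mu_{yx}\tau_x)/\pi_{xy}$ to the mean. Averaging over $a$ and summing over $x,y$ gives $F$. For each $a$, the second moment is

$$\sum_{x,y\in G_a}\frac{a(y)\mu_{xx}+a(x)\mu_{yy}}{2}\,|z|^2\le4\sum_{x\in G_a}\mu_{xx}\frac{p(x)}{a(x)}\le4\Lambda .$$

For (b), accept if the control is found along $K_{xy}\tau$, and reject if that vector is zero. The target is always accepted. By linearity take $\mu$ pure. A record with $x,y\in G_a$ and $K_{xy}\tau\ne0$ contributes

$$\frac{a(x)a(y)\,|\mu_x\tau_y-\mu_y\tau_x|^2}{2\,[p(x)a(y)+p(y)a(x)]}\ge\frac{|\mu_x\tau_y-\mu_y\tau_x|^2}{4\Lambda}$$

to the rejection probability. If $K_{xy}\tau=0$, the right side vanishes. Now use (2) and the identity $\sum_{x,y}|\mu_x\tau_y-\mu_y\tau_x|^2=2(1-F)$. This proves Theorem 1.

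### B. Derivation of the Lower Bound

#### 1. Reduction to Imitation

Call a deterministic $R$-round circuit of width zero a *local measurement*. Each of its records $\omega$ corresponds to a product vector $\Phi_\omega$, and on a state $\rho$ it has probability $P(\omega)=\langle\Phi_\omega|\rho|\Phi_\omega\rangle$. An *imitation* is any distribution $Q$ on the same records under which, given the earlier rounds, the outcomes within each round are independent. Define

$$\beta_R(\rho)=\sup\sum_\omega\sqrt{P(\omega)Q(\omega)},$$

with the supremum over local measurements and their imitations. For states, $\beta_R\le1$.

For an $(n-1)$-qubit unit vector $\psi$, set

$$A=|0\rangle|\psi\rangle,\qquad B=|1\rangle|0\cdots0\rangle,\qquad\tau_\pm=(A\pm B)/\sqrt2 .$$

Fix an $R$-round circuit of width $m$ and its random bits. Let $K_\omega$ be the operator applied by the first $R$ rounds. The density matrices of $\tau_\pm$ differ by $AB^\dagger+BA^\dagger$. The total variation distance $\delta$ between the two output distributions therefore satisfies

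$$\delta\le\sum_\omega\|K_\omega A\|\,\|K_\omega B\|\le\sum_{k,k'}|\gamma_k\gamma_{k'}|\sum_\omega\sqrt{P^k_A(\omega)P^{k'}_B(\omega)} .$$

Here $P_A^k$ is the distribution of the record on input $A$ with the control fixed to $k$, and similarly for $B$. Because $B$ is a product state, $P_B^{k'}$ has independent outcomes within each round.

Extend $P_A^k$ by a round $R+1$ that measures the remaining qubits in the computational basis, with outcome $v$. Extend $P_B^{k'}$ by a uniform $v$. The second distribution is then an imitation of the first. Using $\sqrt{P_A^k(\omega)}\le\sum_v\sqrt{P_A^k(\omega,v)}$ and $(\sum_k|\gamma_k|)^2\le2^m$ gives

$$\delta\le2^{3m/2}\,\beta_{R+1}(AA^\dagger).\tag{3}$$

#### 2. Assembly from Blocks

The quantity $\beta_R$ is submultiplicative:

$$\beta_R(\rho\otimes\rho')\le\beta_R(\rho)\,\beta_R(\rho').\tag{4}$$

To see this, extend the definition to positive operators, so that $\beta_R$ is the square root when no qubits remain. Then

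$$\beta_R(\rho)=\sup\sum_o\sqrt{Q(o)}\,\beta_{R-1}(\rho_o).$$

The supremum is over the first round, which must measure every qubit if $R=1$, and $\rho_o$ is the unnormalized state left by outcome $o$. For a tensor product, both $Q(o)$ and the remaining state factorize. Equation (4) follows by induction on $R$.

The main work is the following statement, proved in Section III C.

**Proposition.** *There are constants $D_0\ge3$ and $c_0>0$ such that, for every $D\ge D_0$, some $D$-qubit state $\sigma\succeq4^{-D}$ has $\beta_R(\sigma)\le D^{-c_0}$ for all $R\le D/(2400\ln D)$.*

Let $D$ be the least integer at least $D_0$ with $D/\ln D\ge2400(R+1)$. Then $D/\ln D\le C_1R$ for an absolute constant $C_1$. If $D\ge n$, then $n/R\le C_1\ln n$, and (1) is trivial for $c\le1/C_1$ and $C\ge1$.

Otherwise let $\rho$ consist of $\lfloor(n-1)/D\rfloor\ge n/2D$ copies of $\sigma$, padded to $n-1$ qubits with maximally mixed ones. By (4),

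$$\beta_{R+1}(\rho)\le e^{-c_0n\ln D/2D}\le e^{-cn/R},\qquad c=\min\{c_0/2,1\}/C_1 .$$

Appendix A gives a unit vector $\psi$ with $|\langle\Phi|\psi\rangle|^2\le(C_2n)^2\langle\Phi|\rho|\Phi\rangle$ for every product vector $\Phi$. Hence

$$\beta_{R+1}(AA^\dagger)\le C_2n\,\beta_{R+1}(|0\rangle\langle0|\otimes\rho)\le C_2n\,e^{-cn/R}.\tag{5}$$

Now couple the runs of a procedure on $\tau_+$ and $\tau_-$. While their histories agree they use the same circuit, so each copy separates them with probability at most the right side of (3). Success requires a total separation probability of at least $1/3$. With (5), this proves Theorem 2.

The remark after the theorem also follows from (5), since Jensen's inequality gives $1+\chi^2(P,Q)\ge(\sum_\omega\sqrt{PQ})^{-2}$.

### C. Derivation of the Bound for One Block

The idea is to give each pair of qubits a correlation of order $D^{-1/2}$. A round containing $r$ qubits then reveals about $r^2/D$ units of dependence, and $R$ rounds reveal at least about $D/R$. The difficulty is that the verifier might steer the conditional correlations to zero. Throughout, $D$ is sufficiently large and all implied constants are absolute.

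#### 1. The State

Let $J$ be a symmetric $3D\times3D$ matrix indexed by pairs $(i,\alpha)$, with $i$ a qubit and $\alpha\in\{1,2,3\}$. Entries within one qubit are zero. The other entries above the diagonal are independent and uniform in $\{\pm1/(10\sqrt D)\}$. By the Bai–Yin theorem [19], $\|J\|\to2\sqrt3/10$ in probability, so $\|J\|\le1/2$ with probability tending to 1.

For such $J$, let $g=(g_1,\dots,g_D)$, with $g_i\in\mathbb R^3$, be a centered Gaussian vector with covariance $\Sigma=(1+J)/100$. Define

$$b(g_i)=\tfrac14(\sin g_{i1},\sin g_{i2},\sin g_{i3}),\qquad\sigma=\mathbb E\bigotimes_{i=1}^D\frac{1+b(g_i)\cdot(X,Y,Z)}2 .$$

Since $|b|<1/2$, we have $\sigma\succeq4^{-D}$.

A single-qubit measurement is described by weights $w_o=\|\phi_o\|^2/2$ and unit Bloch vectors $u_o$, with $\sum_ow_o=1$ and $\sum_ow_ou_o=0$. Given $g$, outcome $o$ on qubit $i$ has probability $w_o(1+u_o\cdot b(g_i))$. Suppose a set $T$ of qubits has been measured, with outcome directions $u_l$. However the measurements were chosen, the conditional law of $g$ is its Gaussian law reweighted by

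$$L(g)=\prod_{l\in T}\bigl(1+u_l\cdot b(g_l)\bigr).\tag{6}$$

The Hessian of $\ln L$ is at most $1/2$, while $\Sigma^{-1}\succeq200/3$. The negative logarithm of the conditional density thus has Hessian at least 1. By the Brascamp–Lieb inequality [20], every such conditional law satisfies

$$\operatorname{Var}h(g)\le\mathbb E\|\nabla h(g)\|^2.\tag{7}$$

For the measurement applied to qubit $i$, the matrix $\sum_ow_ou_ou_o^T$ has trace 1. Let $e_i$ be a unit eigenvector with eigenvalue $\lambda_i\in[1/3,1]$. Let $\xi_i=e_i\cdot u_o\in[-1,1]$ be the corresponding function of the outcome. Then

$$\mathbb E[\xi_i\mid g,\text{ earlier rounds}]=\lambda_i\,e_i\cdot b(g_i).\tag{8}$$

Splitting a round into parts changes neither $P$ nor $Q$, and $Q$ remains an imitation. We may therefore assume that each round has at most $\sqrt D$ qubits. The number of rounds is then

$$R'\le R+2\sqrt D\le\frac{D}{1200\ln D}.$$

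Finally put $f(g_i)=\sum_\alpha(1-\cos g_{i\alpha})$. Let $\bar f_i$ be its conditional mean just before the round in which $i$ is measured. Call a record *typical* if $\bar f_i\le1/5$ for at least $D/2$ qubits. Appendix B shows that, for every local measurement,

$$P(\text{not typical})=O(D^{-1/2}).\tag{9}$$

#### 2. Correlations That Cannot Be Avoided

For a given record, let $M_t$ count the pairs $\{i,j\}$ measured in round $t$ for which

$$|\operatorname{Cov}_P(\xi_i,\xi_j\mid\text{earlier rounds})|\ge\kappa/\sqrt D,$$

where $\kappa=\kappa_0/18$ and $\kappa_0=10^{-3}/96$. I claim that $J$ can be chosen so that every typical record, of every local measurement as above, satisfies

$$\sum_tM_t\ge30D\ln D.\tag{10}$$

A *configuration* consists of an assignment of the qubits to rounds $B_1,\dots,B_D$, unit vectors $u_i,e_i$ for each qubit, and a set $S$ of qubits. Its *pairs* are the sets $\{i,j\}\subseteq S\cap B_t$. For $i,j\in B_t$, use (6) with $T=B_1\cup\dots\cup B_{t-1}$ to define $\bar f_i$ and

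$$\Gamma_{ij}=\operatorname{Cov}\bigl(e_i\cdot b(g_i),\,e_j\cdot b(g_j)\bigr).$$

These quantities depend only on the principal submatrix of $J$ on $T\cup\{i,j\}$. Call the pair *weak* if that submatrix has norm at most $1/2$, if $\bar f_i,\bar f_j\le1/4$, and if $|\Gamma_{ij}|<\kappa_0/\sqrt D$. This definition makes sense for every $J$.

Fix a configuration, independently of $J$. For each of its pairs, choose $\alpha,\alpha'$ with $|e_{i\alpha}|,|e_{j\alpha'}|\ge1/\sqrt3$, and call the entry at $((i,\alpha),(j,\alpha'))$ the *designated entry* of the pair.

With all other entries fixed, a pair cannot be weak for both signs of its designated entry. Suppose it were. The submatrix would then have norm at most $1/2$ along the whole segment between the two values. Let $s$ be the corresponding entry of $\Sigma$, which runs between $\pm10^{-3}/\sqrt D$. The normalization $\mathbb EL$ and all one-qubit conditional means, including $\bar f_i$ and $\bar f_j$, do not depend on $s$.

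Price's theorem [21] says that differentiating a Gaussian expectation with respect to an off-diagonal covariance inserts the corresponding mixed second derivative. Thus

$$\frac{\partial\Gamma_{ij}}{\partial s}=\frac{e_{i\alpha}e_{j\alpha'}}{16}\,\frac{\mathbb E[L\cos g_{i\alpha}\cos g_{j\alpha'}]}{\mathbb EL}.$$

Because $\cos u\cos v\ge1-(1-\cos u)-(1-\cos v)$, the last ratio is at least $1-\bar f_i-\bar f_j\ge1/2$. The derivative has constant sign and magnitude at least $1/96$. The two values of $\Gamma_{ij}$ therefore differ by at least $2\kappa_0/\sqrt D$, a contradiction.

Now fix all entries that are not designated, and reveal the designated entries in order of rounds. Whether a pair is weak depends on its own designated entry and on those from earlier rounds, but on no others. Each pair is thus weak with conditional probability at most $1/2$. If the configuration has $M$ pairs, the Azuma–Hoeffding inequality gives

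$$\Pr_J[\text{at least }3M/4\text{ pairs are weak}]\le e^{-M/8}.$$

Restrict the vectors $u_i,e_i$ to a $D^{-2}$-net of the sphere with at most $(3D^2)^3$ points. There are at most

$$D^D\,2^D\,(3D^2)^{6D}\le D^{14D}$$

such configurations. When $M\ge120D\ln D$, the probability above is at most $D^{-15D}$. By a union bound we can fix $J$, with $\|J\|\le1/2$, such that every net configuration with $M\ge120D\ln D$ has at least $M/4$ pairs that are not weak.

Consider a typical record. It determines a configuration with $S=\{i:\bar f_i\le1/5\}$. By the Cauchy–Schwarz inequality, the number of its pairs is

$$M=\sum_t\binom{|S\cap B_t|}2\ge\frac{D^2}{8R'}-\frac D2\ge120D\ln D .$$

Round its vectors to the net. This changes $\ln L$ by at most $1/D$ at every $g$, so each $\bar f_i$ and $\Gamma_{ij}$ changes by $O(1/D)$. In the rounded configuration all qubits of $S$ have $\bar f_i\le1/4$. A pair that is not weak must therefore have $|\Gamma_{ij}|\ge\kappa_0/\sqrt D$. Before rounding it had $|\Gamma_{ij}|\ge\kappa_0/(2\sqrt D)$. By (8) and conditional independence given $g$, its outcomes have covariance $\lambda_i\lambda_j\Gamma_{ij}$, of magnitude at least $\kappa/\sqrt D$. This proves (10).

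#### 3. Accumulation over Rounds

Let $P_t$ and $Q_t$ be the conditional distributions of round $t$ given the earlier rounds. The count $M_t$ is determined by those earlier rounds, and $M_t\le D/2$. Appendix C shows that

$$\sum_o\sqrt{P_t(o)Q_t(o)}\le\exp\left(-\frac{\kappa^2M_t}{200D}\right).\tag{11}$$

Summing over the rounds from last to first gives

$$\sum_\omega\sqrt{P(\omega)Q(\omega)}\,\exp\left(\frac{\kappa^2}{200D}\sum_tM_t\right)\le1 .$$

By (10), typical records contribute at most $D^{-0.15\kappa^2}$ to $\sum_\omega\sqrt{PQ}$. By (9) and the Cauchy–Schwarz inequality, the others contribute $O(D^{-1/4})$. The Proposition follows with $c_0=\kappa^2/10$.

## IV. Conclusion

For circuits that measure each qubit once with the help of one control qubit, $R$ rounds of feed-forward reduce the worst-case exponent of the copy cost by a factor of order $R$, and by no more. The difficulty with concentrated targets noted in [1] can therefore be removed by adaptivity, but polynomial cost for every target takes $\Omega(n/\log n)$ rounds. Changing local bases, reordering the qubits, or adding logarithmically many control qubits does not lower this requirement.

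Several questions remain. The proof reveals each coupling in just one round, and it does not extend as it stands to repeated weak measurements of the same qubit. I have not proved a matching upper bound at width zero. It would also be useful to have an efficiently preparable hard state, and to know which physically motivated targets admit samplers of small depth.

## Appendix A: Replacement of a Mixed State by a Pure State

Let $\rho\succeq4^{-n}$ be a state of at most $n$ qubits, with eigenvalues $r_j$ and orthonormal eigenvectors $v_j$. Put $\psi=\sum_j\pm\sqrt{r_j}\,v_j$, with independent uniform signs. This is a unit vector. For fixed $\Phi$, Hoeffding's inequality applied to the real and imaginary parts gives

$$\Pr\left[|\langle\Phi|\psi\rangle|>\sqrt t\,\|\rho^{1/2}\Phi\|\right]\le4e^{-t/4}.$$

The unit product vectors have a $2^{-n}$-net of size at most $(3n2^n)^{4n}$, obtained from a net for each qubit. For some $t=O(n^2)$, one choice of signs therefore works at every net point.

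Any unit product vector $\Phi$ is within $2^{-n}$ of a net point, and $\|\rho^{1/2}\Phi\|\ge2^{-n}$. Hence

$$|\langle\Phi|\psi\rangle|\le\sqrt t\left(\|\rho^{1/2}\Phi\|+2^{-n}\right)+2^{-n}\le(2\sqrt t+1)\,\|\rho^{1/2}\Phi\| .$$

The bound extends to all product vectors by scaling.

## Appendix B: Probability of an Atypical Record

Put $U_t=\sum_{i\in B_t}(f(g_i)-\bar f_i)$. Given the rounds before $t$, the sets $B_1,\dots,B_t$ and their values $\bar f_i$ are fixed, and $U_t$ has mean zero. Since $\|\nabla f\|^2\le3$, equation (7) bounds the conditional variance of $U_t$ by $3|B_t|$, and that of $U_t+2\sum_{s<t}U_s$ by $12D$. Therefore

$$\mathbb E\Bigl(\sum_tU_t\Bigr)^2=\sum_t\mathbb E\Bigl[U_t\Bigl(U_t+2\sum_{s<t}U_s\Bigr)\Bigr]\le\mathbb E\sum_t6\sqrt{|B_t|D}\le6D^{3/2}.$$

Also, $\sum_if(g_i)$ has mean at most $0.015D$, because $1-\cos u\le u^2/2$. By (7) its variance is at most $3D$.

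An atypical record has

$$\sum_if(g_i)-\sum_tU_t=\sum_i\bar f_i>D/10 .$$

Chebyshev's inequality now gives (9).

## Appendix C: A Bound for a Single Round

Fix the earlier rounds, and write $P,Q$ for the two distributions of the current round.

Suppose a statistic has means differing by $\Delta$ and variances $V_P,V_Q$. Center it midway between the means and write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. The Cauchy–Schwarz inequality gives

$$\|\sqrt P-\sqrt Q\|^2\ge\frac{\Delta^2}{2V_P+2V_Q+\Delta^2}.\tag{12}$$

For a multilinear function $W$ of the variables $\xi_i$,

$$\operatorname{Var}_QW\le\mathbb E_Q\|\nabla W\|^2,\qquad\operatorname{Var}_PW\le2\,\mathbb E_P\|\nabla W\|^2.\tag{13}$$

The first bound is the Efron–Stein inequality for independent variables in $[-1,1]$. For the second, apply the same inequality conditional on $g$. It remains to bound the variance of $\mathbb E[W|g]=W(\mathbb E[\xi|g])$. By (8), $\mathbb E[\xi_i|g]$ is a 1-Lipschitz function of $g_i$ alone. Equation (7) and Jensen's inequality then bound that variance by $\mathbb E_P\|\nabla W\|^2$.

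Put $\zeta_i=\xi_i-\mathbb E_P\xi_i$ and $v_i=\mathbb E_Q\zeta_i$. Let $\eta^2=\kappa^2M_t/D\le1$, and assume $\eta>0$. There are two cases.

If $\|v\|^2\ge\eta/2$, use the statistic $\sum_iv_i\zeta_i$. Its means differ by $\|v\|^2$, and its variances sum to at most $3\|v\|^2$. The right side of (12) is at least $\|v\|^2/(6+\|v\|^2)\ge\eta/13$.

If $\|v\|^2<\eta/2$, use $W=\sum_{i<j}W_{ij}\zeta_i\zeta_j$. Here $W_{ij}=W_{ji}=\pm\kappa/\sqrt D$ on the $M_t$ counted pairs, with the sign of their covariance, and $W_{ij}=0$ elsewhere. Then

$$\mathbb E_PW\ge\eta^2,\qquad|\mathbb E_QW|\le\eta\|v\|^2\le\eta^2/2 .$$

The derivative $\partial_iW=\sum_jW_{ij}\zeta_j$ has second moment at most $2\sum_jW_{ij}^2$ under either distribution. Under $P$ this follows from (13), and under $Q$ from independence and $\|v\|\le1$. So $\mathbb E\|\nabla W\|^2\le4\eta^2$ in both cases, and (13) gives $V_P\le8\eta^2$ and $V_Q\le4\eta^2$. The right side of (12) is at least $\eta^2/97$.

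In both cases

$$\sum_o\sqrt{P(o)Q(o)}=1-\tfrac12\|\sqrt P-\sqrt Q\|^2\le1-\eta^2/200,$$

which proves (11).
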